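# A hard phase for planted trees in sparse random graphs, assuming partite planted clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a known tree on $K$ nodes, planted at random in an Erdős–Rényi graph $\mathcal G(n,\lambda/n)$ with fixed $\lambda$. Massoulié, Stephan and Towsley found no computationally hard phase for the trees they analysed, unlike for low rank planted structures. We show that, under a planted clique assumption, other trees do have one.

For every $\lambda>1$ we construct trees, depending on $\lambda$, with $K\le(\ln n)^5$ nodes. Their detection is easy, and an unrestricted estimator recovers $K-o(K)$ planted nodes. Yet every polynomial-time estimator recovers only $o(K)$, provided that partite planted clique is hard for polynomial time, or that ordinary planted clique on $N$ nodes is hard for time $N^{O(\ln\ln N)}$.

Conversely, if $\lambda\le1$ and $K\le n^{1/5}$, or if $K=O(\ln n)$, then for every tree the optimal overlap is attained up to $o(K)$ in polynomial time. Under either assumption, $\lambda=1$ is therefore the exact threshold for the existence of a hard phase among trees of polylogarithmic size.

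## 1 Introduction

A tree is added, at a random position, to a sparse random graph. An observer who knows its shape sees only the union, and must say which nodes carry the tree. Massoulié, Stephan and Towsley [MST19] studied this problem for stars, lines and $D$-ary trees. One of their aims was to understand the origin of *hard phases*, in which a task is feasible but not in polynomial time. They met none, and contrasted this with cliques, dense subgraphs and communities.

One might expect the same of every tree, since trees lend themselves to dynamic programming and sparse random graphs are locally acyclic. We show that this expectation is incompatible with the hardness of planted clique.

For each $\lambda>1$ we build a tree of polylogarithmic size, almost all of which can be recovered by exhaustive search. We then give a polynomial-time reduction from partite planted clique to the recovery of any fixed fraction of it. The reduction produces the model of [MST19] up to vanishing total variation distance. We also prove that no tree has a hard phase when $\lambda\le1$ and $K\le n^{1/5}$, or when $K=O(\ln n)$.

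The hardness comes from the *injectivity* of the embedding. Our tree consists of long paths, each tethered by many legs to conspicuous stars. The lengths are tuned so that the noise supplies polynomially many false copies of each path, all of which can be listed. Some stars come in identical pairs, and two paths cannot use the same member of a pair. These exclusions act as equality constraints, and they are rich enough to carry a clique instance.

Section 2 discusses earlier work and Section 3 states the results. Section 4 builds the tree and simplifies the planted distribution. Sections 5 and 6 give the proof strategies, and the Appendix contains the detailed proofs.

## 2 Related work

The model and the overlap criterion are those of [MST19]. Planted spanning trees are treated in [MMX25] and [AALRS26]. For arbitrary planted subgraphs, statistical limits of recovery appear in [MNSSZ23] and [LPRZ25], and limits of detection in [EH25]. Huleihel [Hul26] proves low-degree lower bounds for recovery in a dense background.

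In $\mathcal G(n,\lambda/n)$, Chen and Li [CL26] show that for planted graphs of bounded treewidth, including all trees, indistinguishability by polynomials of degree $\omega(\ln n)$ implies statistical indistinguishability after noise. They also give, for large $\lambda$, a gap between low-degree and statistical detection for a planted graph with many cycles. Those results concern testing against the Erdős–Rényi graph, which is easy for our trees. The cavity method predicts a hard phase for planted hypergraph matchings [ATSZ22], where the constraints are also of packing type.

Reductions from planted clique to statistical problems include [BR13], [MW15], [HWX15] and [BBH18]. The partite conjecture is due to Brennan and Bresler [BB20]. We know of no earlier such reduction to a planted subgraph problem in an Erdős–Rényi graph of constant average degree.

We borrow several ideas. Embedding a forest is NP-hard in the worst case because of injectivity [GJ79]. Using one gadget to select each clique node and another to check each edge is standard in parameterized complexity [FHRV09]. Our conversion of bits into Poisson counts is a rejection kernel in the manner of [MW15] and [HWX15]. Treating copies of a subgraph as independent objects is close in spirit to Riordan's coupling [Rio22].

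## 3 Model and main results

Fix $\lambda>0$ and put $p=\lambda/n$. Let $\Gamma$ be a tree on $K$ nodes. Draw $G_0\sim\mathcal G(n,p)$ and an independent uniform injection $\sigma$ of the nodes of $\Gamma$ into $[n]$. We observe $G=G_0\cup\sigma(\Gamma)$, and write $\mathcal K$ for the image of $\sigma$.

**Q1 (Detection).** Can $G$ be distinguished from $\mathcal G(n,p)$ with vanishing error probabilities?

**Q2 (Reconstruction).** How large can the overlap $\mathrm{ov}(\hat{\mathcal K})=\mathbb E|\hat{\mathcal K}\cap\mathcal K|$ be, for an estimator $\hat{\mathcal K}$ that returns $K$ nodes?

Algorithms may be randomized, and they know $\Gamma$ and $\lambda$. We treat real arithmetic and sampling from explicit laws as exact; polynomially many bits of precision suffice throughout. We write w.h.p. for "with probability $1-o(1)$".

Let $\epsilon\in(0,1)$ and $\kappa=\lceil N^\epsilon\rceil$. The *ordinary* planted clique problem is to distinguish $\mathcal G(\kappa N,1/2)$ from the same graph with a clique added on $\kappa$ uniformly chosen nodes. In the *partite* problem, the nodes are split into $\kappa$ known blocks of size $N$, and the clique has one uniform node in each block. The advantage of a test is the difference between its two acceptance probabilities. We use either of the following assumptions.

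**(H1)** For some $\epsilon$, every polynomial-time test has advantage $o(1)$ in the partite problem.

**(H2)** For some $\epsilon$, every test running in time $N^{O(\ln\ln N)}$ has advantage $o(1)$ in the ordinary problem.

The first is the conjecture of [BB20]. For the second, the best known running time is $N^{O(\ln N)}$, and hardness for time $N^{(\ln N)^c}$ is assumed, for instance, in [GHJS25].

**Theorem 1 (Hard phase).** *Fix $\lambda>1$. The trees $\Gamma=\Gamma_{n,\lambda}$ of Section 4.1 have $K=\Theta((\ln n)^{9/2}\ln\ln n)$ nodes and maximum degree $O((\ln n)^{5/4})$. They satisfy the following.*

1. *Detection is possible in polynomial time.*
2. *Some estimator has overlap $K-o(K)$.*
3. *Under (H1) or (H2), every polynomial-time estimator has overlap $o(K)$.*

**Theorem 2 (No hard phase).** *Let $\Gamma$ be any sequence of trees. Assume that $\lambda\le1$ and $K\le n^{1/5}$, or that $K=O(\ln n)$. Then a polynomial-time estimator attains the optimal overlap up to $o(K)$.*

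| | $K=O(\ln n)$ | $K=(\ln n)^{O(1)}$ |
|---|---|---|
| $\lambda\le1$ | No tree has a hard phase | No tree has a hard phase |
| $\lambda>1$ | No tree has a hard phase | Some trees have one, under (H1) or (H2) |

*Table 1: Summary of results for reconstruction.*

**Remark.** Our trees are tuned to $\lambda$ and have unbounded degree. We do not claim hardness for one family of trees over an interval of values of $\lambda$. Nor do we obtain part 3 from the ordinary conjecture for polynomial time alone; Section 5.3 shows where the factor $\ln\ln N$ arises.

## 4 Preliminary results

In Sections 4 and 5, $\lambda>1$ is fixed and $n$ is large. Set
$$L=\ln n,\quad M=n^{1/50},\quad N=\lfloor M^{1/5}\rfloor,\quad r=\lceil\log_4M\rceil,\quad \ell=\lceil5\log_\lambda M\rceil,$$
$$\mu_0=24\ln L,\quad k=\lceil100\lambda\mu_0L\rceil,\quad P=\lceil L^{5/2}\rceil,\quad w_0=\lceil L/\sqrt{\ln L}\rceil,\quad w_1=\lceil L^{5/4}\rceil .$$
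Any fixed power of $L$ is $M^{o(1)}$.

### 4.1 The tree

A *terminal* of weight $w$ has a *centre*, to which three things are attached:

- $w$ leaves;
- a *leg*, which is a path of $\ell$ edges ending at the *foot*;
- a *tag*, which is a path of 8 edges whose $j$-th node after the centre carries $2w_0+d_j\lceil L^{1/4}\rceil$ leaves.

The digits $d_j\in\{0,\dots,\lfloor\sqrt L\rfloor\}$ form the *label* of the terminal. The centre and the eight tag nodes are called *hubs*.

A *pin* is a terminal of weight $w_0$ with a label of its own. A *switch* is a pair of terminals of weight $w_1$, called twins, which share a label used nowhere else. We create $r$ switches for each ordered pair $(i,j)$ of distinct elements of $[k]$.

A *body* consists of a sequence of $m$ terminals and a path, the *spine*, running through their feet in order from the first to the last. There are $s_t$ spine edges between feet $t$ and $t+1$. There are two kinds of bodies.

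- The *main body* $i\in[k]$ has $P$ pins, followed by one twin from each switch of the pairs $(i,j)$, $j\ne i$.
- The *check body* $ij$, for $i<j$, has one pin, followed by the other twin from each of the $2r$ switches of $(i,j)$ and $(j,i)$.

This uses $L^{7/2+o(1)}$ of the at least $L^4$ available labels. Finally, take the last tag node of the first pin of each body, and join these nodes by a path. The result is the tree $\Gamma$. Deleting the spines, except for the feet, leaves a forest $F$, the *frame*.

It remains to choose the lengths $s_t$. Take a centre with its $w$ leaves and its leg, and attach to each of these nodes an independent Galton–Watson tree with offspring law $\mathrm{Poi}(\lambda)$. Let $Z_w$ count the nodes at distance $\ell$ from the centre. Define $R(w)$ by
$$\ln R(w)=\mathbb E\ln\max(Z_w,\mathbb EZ_w/2).$$
Appendix A.1 shows that $R(w)=M^{5+o(1)}$ for $w\in\{w_0,w_1\}$. An approximation of $\ln R(w)$ within $1/n$, computable by truncated convolutions, would serve equally well.

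In a given body, let $R_t=R(w_0)$ if terminal $t$ is a pin, and $R_t=2R(w_1)$ otherwise. Put
$$\phi(a,b)=\prod_{t=a}^bR_t\prod_{t=a}^{b-1}\frac{\lambda^{s_t}}n .$$
Choose $s_1,\dots,s_{m-1}$ successively, each as small as possible, so that $\phi(1,b)\ge M^3$ for $2\le b<m$ and $\phi(1,m)\ge4^r\mu_0$. Each of these bounds is then tight within a factor $\lambda$. Since $\phi(a,b)=R_a\phi(1,b)/\phi(1,a)$, we get
$$4^r\mu_0\le\phi(1,m)<\lambda4^r\mu_0,\qquad M^{3-o(1)}\le\phi(a,b)\le M^{5+o(1)}\ \text{ for }(a,b)\ne(1,m).\tag{1}$$

Moreover $\lambda^{s_t}=nM^{-5+o(1)}$, except for the first and last segments, where $\lambda^{s_t}=nM^{-7+o(1)}$. The spines and pin legs of the main bodies thus contain $(1+o(1))kP\log_\lambda n$ nodes. The rest of $\Gamma$ has $O(kPw_0+k^2rw_1)=o(kPL)$ nodes. Hence $K\sim kP\log_\lambda n$, as stated in Theorem 1.

### 4.2 Views and routes

Let $G_1=G_0\cup\sigma(F)$, and let $Y$ be the image of the hubs. Let $I$ and $U$ be the sets of nodes whose distance from $Y$ in $G_1$ is less than $\ell$ and more than $\ell$, respectively.

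The *view* $\mathcal V$ consists of the edges of $G_1$ that meet $I$, together with the set $Y$, in which each hub is marked by its label and its position in its terminal. It does not record which twin belongs to which body. For a centre $c$, the *sphere* $S_c$ is the set of nodes outside $I$ at distance $\ell$ from $c$.

Fix a body $B$ whose spine has $e_B$ edges and positions $0,\dots,e_B$. If position $x$ is a foot, let $A_x$ be the union of the spheres of the one or two centres with the corresponding label. Otherwise let $A_x=U$. A *route* of $B$ is a sequence in $\prod_xA_x$. A graph *contains* the route if its nodes are distinct and consecutive ones are adjacent. Write $\mathcal R(g)$ for the set of routes, of all bodies, contained in $g$. For an interval $J$ of positions, put
$$\Phi(J)=p^{|J|-1}\prod_{x\in J}|A_x| .$$

Name the two centres of each switch $c^0<c^1$, in the order of $[n]$. At this switch, a main route has bit $b$ if it visits $S_{c^b}$, and a check route has bit $b$ if it visits $S_{c^{1-b}}$. So **two routes use different twins exactly when their bits agree**. The bits of a route form its *word* $z$, of length $|z|$. A route of main body $i$ and a route of main body $j$ together *induce* a word of length $2r$ on check body $ij$.

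Let $\nu_B=(p/(1-p))^{e_B}$, and let $\mu_B(z)$ be $\nu_B$ times the number of routes of $B$ with word $z$. Call $z$ *typical* if
$$\mu_0/2\le\mu_B(z)\le2\lambda\mu_0\ \text{ for a check body},\qquad 2^{|z|}\mu_B(z)\ge2N\ \text{ for a main body}.$$

**Lemma 3.** *W.h.p. the view is* regular, *meaning that it has the following properties, with uniform $o(1)$ terms.*

- **(V1)** *Its edges inside $Y$ are those of $\sigma(F)$. Its other edges form a forest with one hub in each component. The degree of each hub exceeds its degree in $F$ by less than $L^{1/4}$, and $|U|\ge n-\sqrt n$.*
- **(V2)** *All spheres have size $M^{5+o(1)}$. For a whole spine, $\Phi(J)=M^{1+o(1)}$. For any other interval, $M^{3-o(1)}\le\Phi(J)\le n^2$.*
- **(V3)** *In each body, a uniform word is typical with probability at least $1-L^{-3}$.*
- **(V4)** *For each pin centre $c$, two independent uniform nodes of $S_c$ have the same ancestor at depth $\lceil\sqrt L\rceil$ with probability at most $1/L$.*

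### 4.3 The list model

Given the view, draw three independent objects.

- **Planted routes $\mathcal Q^*=(Q_B^*)$.** Each switch receives an independent uniform bit. Then each $Q^*_B$ is drawn uniformly and independently among the routes of $B$ with the resulting word.
- **False routes $\Xi$.** Each route of each body $B$ appears with an independent $\mathrm{Poi}(\nu_B)$ multiplicity.
- **Background $G^-$.** Draw an Erdős–Rényi graph $G'$ with parameter $p$ on $[n]\setminus I$, and delete the edges of all routes in $\mathcal R(G')$.

The *list* is $\mathcal L=\Xi+\mathcal Q^*$. Two laws are called *close* if their total variation distance is $o(1)$.

**Lemma 4.** *The tuple formed by $\mathcal V$, $G$, $\mathcal R(G)$ and the planted spines is close in law to*
$$(\mathcal V,\ \mathcal V\cup G^-\cup\mathcal L,\ \mathcal L,\ \mathcal Q^*).$$
*Likewise, $(\mathcal V,G_1,\mathcal R(G_1))$ is close in law to $(\mathcal V,\mathcal V\cup G^-\cup\Xi,\Xi)$.*

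The reason is (V2). A whole route is much rarer than any proper piece of one, so pieces of different routes do not recombine.

The *territory* $T(Q)$ of a main route $Q$ consists of its nodes, together with the paths of the view that lead from its pin feet up to, but excluding, their centres. It has $(1+o(1))K/k$ nodes. W.h.p. the $k$ planted territories are disjoint subsets of $\mathcal K$ covering all but $o(K)$ of it.

## 5 Proof strategy for the hard phase

### 5.1 Easiness of detection, feasibility of reconstruction

The maximum degree of $\mathcal G(n,p)$ is w.h.p. $O(L/\ln L)=o(w_0)$. Testing for a node of degree at least $w_0$ therefore proves part 1 of Theorem 1.

For the same reason, w.h.p. the hubs are exactly the nodes of degree at least $w_0$ in $G$. By (V1), the number of non-hub neighbours of a hub shows whether it is a centre, and if not, gives its digit. W.h.p. no spine edge meets $I$. Thus the view and $\mathcal R(G)$ can be computed from $G$.

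Let $X_{ij}(z)$ count the listed routes of check body $ij$ with word $z$. A *selection* is a choice of one listed route for each main body. If it induces the words $z_{ij}$, its score is
$$\Lambda=\prod_{i<j}\frac{X_{ij}(z_{ij})}{\mu_{ij}(z_{ij})}.$$

**Lemma 5.** *In the list model, w.h.p. the planted selection is the unique maximizer of $\Lambda$, and its score is at least $n^k$.*

Returning the territories of the maximizer, padded to $K$ nodes, proves part 2.

### 5.2 Simulating the planted tree

A *$k$-partite instance* $H$ has blocks $V_1,\dots,V_k$ of size $N$, with an independent uniform node $u_i^*$ in each block. For $u,v$ in different blocks, the edge indicators $H_{uv}$ are independent fair bits, except that $H_{u_i^*u_j^*}=1$. In the *null instance* there are no exceptions.

We need to turn a bit into a Poisson count. Let $f$ and $f^+$ be the mass functions of $\mathrm{Poi}(\mu)$ and $1+\mathrm{Poi}(\mu)$, so that $f^+(x)=xf(x)/\mu$. Let $g=\min(f^+,2f)$ have total mass $\gamma$, and set
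$$f_1=g+\frac{1-\gamma}{2-\gamma}(2f-g),\qquad f_0=2f-f_1 .$$
Both are probability mass functions, and their average is exactly $f$. For $\mu\ge\mu_0/2$, a Chernoff bound gives
$$|f_1-f^+|_{\rm var}\le1-\gamma\le\mathbb P(1+\mathrm{Poi}(\mu)>2\mu)\le e^{-\mu/4}\le L^{-3}.\tag{2}$$

Let $\rho_i$ be the law of the planted route of main body $i$. A route $Q$ with word $z$ has $\rho_i(Q)=\nu_i/(2^{|z|}\mu_i(z))$. Given $H$, the reduction runs as follows.

1. Sample a view $\mathcal V$ and a background $G^-$.
2. For each $i$, draw independent routes $Q_u\sim\rho_i$ for $u\in V_i$. Draw $N_i\sim\mathrm{Poi}(2N)$, and $(N_i+1-N)^+$ further samples from $\rho_i$. List those samples whose words are typical. Also list an independent Poisson process with intensity $\nu_i-2N\rho_i(Q)\mathbf 1\{Q\text{ has a typical word}\}$, which is nonnegative by the definition of typical.
3. For $i<j$ and $(u,v)\in V_i\times V_j$, let $z(u,v)$ be the word induced by $Q_u$ and $Q_v$. Abort if two of these $N^2$ words coincide.
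4. For each typical word $z=z(u,v)$, draw $X_{ij}(z)$ from $f_{H_{uv}}$ with $\mu=\mu_{ij}(z)$. For every other word, draw $X_{ij}(z)\sim\mathrm{Poi}(\mu_{ij}(z))$. In both cases, list $X_{ij}(z)$ independent uniform check routes with word $z$.
5. Output the union $\tilde G$ of $\mathcal V$, $G^-$ and the listed routes.

**Lemma 6.** *The reduction can be run in polynomial time. For a $k$-partite instance, $(\mathcal V,\tilde G,(Q_{u_i^*})_i)$ is close in law to the triple formed by $\mathcal V$, $G$ and the planted main spines. For a null instance, $\tilde G$ is close in law to $G_1$.*

### 5.3 Hardness of partial reconstruction

**Lemma 7.** *Fix $\delta>0$. Given an estimator with overlap at least $\delta K$, one can find a clique of size $\lceil L\rceil$ in a $k$-partite instance with probability at least $\delta/2-o(1)$. This takes polynomial time and one call to the estimator.*

*Proof of Theorem 1, part 3.* Suppose that a polynomial-time estimator has overlap at least $\delta K$ for infinitely many $n$. Given a clique problem with parameter $N$, our test tries each of the polynomially many $n$ with $\lfloor n^{1/250}\rfloor=N$. It accepts only if it exhibits a clique of size $\lceil\ln n\rceil\ge250\ln N$. W.h.p. $\mathcal G(\kappa N,1/2)$ has no such clique.

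In the partite problem, apply Lemma 7 to the first $k$ blocks. The advantage is at least $\delta/2-o(1)$ for infinitely many $N$, contradicting (H1).

In the ordinary problem, draw $k$ disjoint blocks of size $N$ uniformly at random, each in random order. Suppose the earlier blocks each contain exactly one clique node. Since $k=o(\kappa)$, the next one does so with probability $1/e+o(1)$. All $k$ blocks therefore do so with probability at least $3^{-k}$.

Repeat this $4^k$ times, running the procedure of Lemma 7 on each trial. W.h.p. some trial has the above property, and the first one that does is exactly a $k$-partite instance. The total time is $4^kn^{O(1)}=N^{O(\ln\ln N)}$, contradicting (H2). ∎

The factor $\ln\ln N$ comes from (2). That bound needs $\mu_0$ of order $\ln L$, and Lemma 5 then needs $k$ of order $L\ln L$.

The same lemmas give a hard testing problem.

**Corollary 8.** *For the trees of Theorem 1, one can decide with vanishing error whether $\Gamma$ or only its subforest $F$ was planted. Under (H1), every polynomial-time test for this has advantage $o(1)$.*

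*Proof.* The second claim follows from Lemma 6. For the first, the view is recovered from $G_1$ as in Section 5.1. When the list is $\Xi$, the expected sum of $\Lambda$ over all selections is $M^{(1+o(1))k}$, because each $X_{ij}(z)/\mu_{ij}(z)$ has mean one. Hence $\max\Lambda<n^k$ w.h.p. Now compare with Lemma 5, using Lemma 4. ∎

## 6 Proof strategy for small or subcritical instances

Given $G$, the injection $\sigma$ is uniform over the embeddings of $\Gamma$ in $G$ [MST19]. If $\mathrm{emb}(G)$ denotes their number, then
$$q_v:=\mathbb P(v\in\mathcal K\mid G)=1-\frac{\mathrm{emb}(G-v)}{\mathrm{emb}(G)}.\tag{3}$$
The optimal estimator takes the $K$ largest values $q_v$. Using estimates $\hat q_v$ instead loses at most $\mathbb E\sum_v|\hat q_v-q_v|$ in overlap.

It therefore suffices to count embeddings approximately. For $K=O(\ln n)$ we use colour coding. For $\lambda\le1$ the planted component is w.h.p. a tree, and the count reduces to permanents. Details are in Appendix C.

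## Appendix A. Proofs of preliminary results

### A.1 Proof of Lemma 3

**Coupling.** Condition on $\sigma$, and explore $G_1$ breadth-first from $Y$ to depth $\ell$. The expected number of nodes found is $O(K\lambda^\ell)=n^{1/10+o(1)}$, so w.h.p. there are at most $n^{1/9}$.

Up to that size, each explored node has probability $O(n^{-8/9})$ of a noise edge to a planted or previously found node. Its number of new neighbours is within $O(n^{-8/9})$ of $\mathrm{Poi}(\lambda)$ in total variation. Hence w.h.p. the view coincides with $\sigma(F)$ together with independent Galton–Watson trees attached to its nodes, truncated at distance $\ell$ from $Y$.

Together with a Poisson tail bound at the hubs, this gives (V1). We now work with the coupled trees. In them, the sizes $|S_c|$ are independent copies of $Z_{w_c}$, where $w_c$ is the weight of $c$.

**Sphere sizes.** We use two classical facts, for each fixed $q\ge2$. The generation sizes of a $\mathrm{Poi}(\lambda)$ branching process, divided by their means, are bounded in $q$-norm. For independent centred variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_i\|_q\le C_q(\sum\|X_i\|_q^2)^{1/2}$.

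The variable $Z_w$ is a sum of independent generation sizes. Their means sum to $\Theta(w\lambda^\ell)$, and their squared means sum to $O(w\lambda^{2\ell})$. Thus $\|Z_w/\mathbb EZ_w-1\|_q=O_q(w^{-1/2})$. Since $|\ln\max(x,1/2)|\le2|x-1|$, we have $R(w)\sim\mathbb EZ_w=M^{5+o(1)}$. Also, the variables
$$\xi_c=\ln\max(|S_c|,\mathbb E|S_c|/2)-\ln R(w_c)$$
are independent and centred, with $\|\xi_c\|_q=O_q(w_c^{-1/2})$.

Apply Markov's inequality with $q$ large. W.h.p. $|S_c|=R(w_c)e^{\xi_c}$ for all $c$. Furthermore, for any prescribed family of $L^{O(1)}$ sets $\mathcal C$ of centres, w.h.p. all of them satisfy
$$\Big|\sum_{c\in\mathcal C}\xi_c\Big|\le L^{1/100}\Big(\sum_{c\in\mathcal C}1/w_c\Big)^{1/2}.\tag{4}$$
We use this for singletons. We also use it, for each run of consecutive terminals of a body, with the set of its pins and with the set of both centres of its switches.

For a switch, put $\bar\xi=(\xi_{c^0}+\xi_{c^1})/2$ and $\eta=(\xi_{c^0}-\xi_{c^1})/2$. For a pin, put $\bar\xi=\xi_c$ and $\eta=0$. By (4), over any run of terminals,
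$$\Big|\sum\bar\xi\Big|+\sum\eta^2=\begin{cases}O(L^{4/5})&\text{in a main body,}\\ O(L^{-1/10})&\text{in a check body.}\end{cases}\tag{5}$$
Here we used $P/w_0=L^{3/2+o(1)}$, $kr/w_1=L^{3/4+o(1)}$ and $r/w_1=O(L^{-1/4})$.

**Property (V2).** At foot $t$ we have $|A_x|=R_te^{\bar\xi}\cosh\eta$, and $0\le\ln\cosh\eta\le\eta^2$. Also $(|U|/n)^K=1-o(1)$. By (5), the interval from foot $a$ to foot $b$ has $\Phi=\phi(a,b)M^{o(1)}$.

Extending an interval by a position that is not a foot multiplies $\Phi$ by $p|U|\in(1,\lambda]$. An interval with no foot has $\Phi=|U|(p|U|)^{|J|-1}$. A proper interval misses the first or the last foot. So (V2) follows from (1) and $\lambda^{s_t}\le nM^{-5+o(1)}$.

**Property (V3).** Similarly,
$$2^{|z|}\mu_B(z)=(1+o(1))\,\phi(1,m)\exp\Big(\sum\bar\xi+\sum\pm\eta\Big),$$
where the signs are determined by $z$. For a uniform word they are independent and fair. By (5) and Hoeffding's inequality, except with probability $\exp(-\Omega(L^{1/10}))$, the quantity $|\sum\pm\eta|$ is at most $1/2$ in a check body and at most $\sqrt L$ in a main body. By (1), the word is then typical.

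**Property (V4).** Put $j=\lceil\sqrt L\rceil$. For a node $x$ at depth $j$ below $c$, let $D_x$ count its descendants in $S_c$. The probability in question is $\sum_xD_x^2/|S_c|^2$. The numerator has mean $O(w_0\lambda^{2\ell-j})$, while $|S_c|=\Omega(w_0\lambda^\ell)$. Since $\lambda^{-j}=L^{-\omega(1)}$, Markov's inequality and a union bound over the pins finish the proof. ∎

### A.2 Routes do not recombine

**Lemma 9.** *Fix a regular view. Let $\mathcal D$ be a family of at most $M^{3/2}$ node-disjoint routes, each with distinct nodes. The expected number of routes in $\mathcal R(G'\cup\mathcal D)\setminus\mathcal D$ that share a node with $\mathcal D$ is at most $|\mathcal D|M^{-2+o(1)}$.*

*Proof.* Let $Q$ be such a route, of body $B$. The nodes and edges that it shares with $\mathcal D$ form $h\ge1$ subpaths, occupying disjoint intervals $J_1,\dots,J_h$. Each is a subpath of one member of $\mathcal D$.

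No $J_a$ is the whole spine. Indeed, the sphere of the first pin of $B$ is visited only by routes of $B$, and only at their first position, so otherwise $Q$ would belong to $\mathcal D$.

There are at most $K^2$ choices for each interval, and at most $2|\mathcal D|K$ choices for its image. The other nodes of $Q$ are chosen in their sets $A_x$, and its other edges must lie in $G'$. The expected number of such completions is at most $\Phi(\text{spine})/\prod_a\Phi(J_a)$. By (V2), summing over bodies gives at most
$$M^{1+o(1)}\sum_{h\ge1}\big(2|\mathcal D|K^3M^{-3+o(1)}\big)^h=|\mathcal D|M^{-2+o(1)}.\qquad∎$$

### A.3 Proof of Lemma 4

Fix a regular view.

**Step 1: the planted spines.** The probability that $\sigma|_F=\tau$ and $G_1=g$ is proportional to
$$\mathbf 1\{\tau(F)\subset g\}\,(p/(1-p))^{e(g)},$$
where $e(g)$ is the number of edges of $g$. Every edge of $\tau(F)$ meets $I$. Hence, given the view, $\tau$ is uniform over the embeddings of $F$ in the view that respect the marks. The edges of $G_1$ outside $I$ form an independent Erdős–Rényi graph $G'$.

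By (V1), such an embedding is specified by three choices: an assignment of the twins of each switch, a foot in each sphere (which determines the leg), and the leaves. The number of choices for the leaves does not depend on the first two. So the switch bits are independent and fair, and the feet are independent and uniform in their spheres.

The other spine nodes are sampled without replacement from the nodes outside $\sigma(F)$, independently of $G_1$. Their law is within $O(K/\sqrt n)$ of independent uniform samples from $U$. Thus, up to $o(1)$ in total variation, the spines are $\mathcal Q^*$ and $G=\mathcal V\cup G'\cup\mathcal Q^*$.

**Step 2: disjointness.** By (V2), $\Xi$ and $\mathcal R(G')$ have expected size at most $M^{1+o(1)}$. Given the words, the nodes of the routes in $\Xi+\mathcal Q^*$ are independent, and each is uniform on a set of size at least $M^{5-o(1)}$. So w.h.p. all these nodes are distinct. W.h.p. no edge of $\Xi$ lies in $G'$, since $M^{1+o(1)}p=o(1)$.

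Lemma 9, with $\mathcal D=\mathcal Q^*$ and with $\mathcal D=\Xi$, now shows that w.h.p.
$$\mathcal R(G'\cup\mathcal Q^*)=\mathcal R(G')\cup\mathcal Q^*,\qquad\mathcal R(G'\cup\Xi)=\mathcal R(G')\cup\Xi.\tag{6}$$

Conditioning $G'$ on containing a route $Q$ amounts to adding $Q$. Lemma 9 with $\mathcal D=\{Q\}$ therefore bounds the expected number of intersecting pairs in $\mathcal R(G')$ by $M^{-1+o(1)}$. Likewise, w.h.p. no route of $\Xi$ meets one of $\mathcal R(G')$.

**Step 3: an involution.** Call $(G',\Xi)$ *clean* if the following hold:

- the routes of $\mathcal R(G')+\Xi$ have distinct nodes and are pairwise disjoint;
- no edge of $\Xi$ lies in $G'$;
- the second identity in (6) holds.

By Step 2, the pair is clean w.h.p. On clean pairs, consider the map
$$(G',\Xi)\mapsto(G^-\cup\Xi,\ \mathcal R(G')).$$
The union of all edges involved is unchanged, and the routes of $\mathcal R(G')$ have lost their edges in $G^-\cup\Xi$. Hence $\mathcal R(G^-\cup\Xi)=\Xi$. It follows that the image is clean and that the map is an involution.

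The probability of a clean pair is proportional to $(p/(1-p))^{e(G')+e(\Xi)}$, by the choice of $\nu_B$. The map preserves this quantity. Therefore $(G',\mathcal R(G'))$ is close in law to $(G^-\cup\Xi,\Xi)$, which is the second claim of the lemma. The first follows by adding the independent routes $\mathcal Q^*$ and using Step 1 and (6). ∎

## Appendix B. Detailed proofs for the hard phase

Throughout, we condition on a regular view.

### B.1 Proof of Lemma 5

For $X\sim\mathrm{Poi}(\mu)$, put $\beta(\mu)=\mathbb E\sqrt{X/\mu}\le1$. The identity $f^+(x)=xf(x)/\mu$ shows that also $\mathbb E\sqrt{\mu/(1+X)}=\beta(\mu)$. Moreover,
$$\mu(1-\beta(\mu))=\tfrac12\mathbb E(\sqrt X-\sqrt\mu)^2 .$$
By the central limit theorem and Fatou's lemma, the right side has lower limit at least $1/8$ as $\mu\to\infty$. Thus $\beta(\mu)\le1-1/(10\mu)$ for large $\mu$.

The planted word $z^*_{ij}$ is uniform, so (V3) gives
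$$\mathbb E\,\beta(\mu_{ij}(z^*_{ij}))+2^{-r}\le\theta:=1-\frac1{25\lambda\mu_0}.$$
By the choice of $k$, we have $\theta^{(k-1)/2}\le n^{-2+o(1)}$.

Let $\Lambda^*$ be the planted score, which is positive. Different check bodies have disjoint sets of switches and independent false routes. Hence $\mathbb E(\Lambda^*)^{-1/2}\le\theta^{\binom k2}\le n^{-(2-o(1))k}$, and $\Lambda^*\ge n^k$ w.h.p.

Now consider the selections that use routes of $\Xi$ exactly for the main bodies in a nonempty set $\Delta\subset[k]$. Each body has $M^{1+o(1)}$ false routes on average. These are uniform routes, whose bits are independent. So the expected number of such selections with $\Lambda\ge\Lambda^*$ is at most
$$M^{(1+o(1))|\Delta|}\ \mathbb E\sqrt{\Lambda/\Lambda^*},$$
where $\Lambda$ is now computed with an independent uniform route for each body in $\Delta$.

This expectation factorizes over pairs $ij$, and pairs disjoint from $\Delta$ contribute 1. Take a pair that meets $\Delta$. At least $r$ bits of $z_{ij}$ are independent of $z^*_{ij}$, so the two words coincide with probability at most $2^{-r}$. If they differ, the two counts are independent, with laws $\mathrm{Poi}(\mu_{ij}(z_{ij}))$ and $1+\mathrm{Poi}(\mu_{ij}(z^*_{ij}))$. The conditional contribution is then
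$$\beta(\mu_{ij}(z_{ij}))\,\beta(\mu_{ij}(z^*_{ij}))\le\beta(\mu_{ij}(z^*_{ij})).$$
The pair therefore contributes at most $\theta$.

At least $|\Delta|(k-1)/2$ pairs meet $\Delta$. Summing over $\Delta$ bounds the failure probability by
$$\sum_{s\ge1}\big(kM^{1+o(1)}n^{-2+o(1)}\big)^s=o(1).\qquad∎$$

### B.2 Proof of Lemma 6

**Running time.** To compute $G^-$, list $\mathcal R(G')$ by extending initial segments of routes one node at a time. By (V2), the expected number of such segments is at most $n^{2+o(1)}$.

The Poisson process in step 2 is obtained by thinning one of intensity $\nu_i$, which has $M^{1+o(1)}$ points on average. Each check body has $4^r=O(M)$ words and total intensity $M^{1+o(1)}$. Stopping at a fixed polynomial time bound thus changes the law by $o(1)$.

**Main bodies.** Condition on the nodes $u_i^*$. Each switch belongs to exactly one main body. So the routes $Q_{u_i^*}$ have the joint law of the planted main routes. By (V3), w.h.p. they all have typical words and are listed.

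W.h.p. $N_i\ge N$ for all $i$, and then there are exactly $N_i$ other samples from $\rho_i$. A $\mathrm{Poi}(2N)$ number of independent samples, restricted to typical words, is a Poisson process with intensity $2N\rho_i(Q)\mathbf 1\{Q\text{ has a typical word}\}$. With the process added in step 2, the total intensity is $\nu_i$. Hence the main lists, jointly with their planted members, are close in law to those of the list model.

**Check bodies.** The words of the $Q_u$ are independent and uniform. An abort requires two nodes of one block to agree on the $r$ switches of some pair $(i,j)$. This has probability at most $k^2N^22^{-r}=o(1)$. By (V3), all words $z(u_i^*,u_j^*)$ are typical except with probability $k^2L^{-3}=o(1)$.

Condition on any outcome of step 2 for which neither failure occurs. The edges of $H$ have not yet been used, and each affects at most one count. The counts are therefore independent.

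For a pair $(u,v)$ that is not planted, $H_{uv}$ is fair, so the count has law exactly $f$. For the $\binom k2$ planted pairs, the count has law $f_1$. By (2), replacing all of these by $f^+$ costs at most $k^2L^{-3}=o(1)$.

After this replacement, the check lists have the conditional law prescribed by the list model, given the planted main routes. The background is independent of the lists. Lemma 4 now gives the claim.

**Null instance.** All counts are exactly Poisson. The laws of $N_i+1$ and $N_i$ are at distance $O(N^{-1/2})$, and $kN^{-1/2}=o(1)$. So the list is close in law to $\Xi$, and the second part of Lemma 4 applies. ∎

### B.3 Proof of Lemma 7

Run the estimator on $\tilde G$ to obtain $\hat{\mathcal K}$. The reduction knows all the territories $T_u=T(Q_u)$.

**Territories are almost disjoint.** As in Step 2 of A.3, w.h.p. the $kN$ routes $Q_u$ are node-disjoint. Territories from different blocks are then disjoint, because they use different pins.

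Take $u\ne v$ in the same block. By (V4), at each pin their legs share more than $\lceil\sqrt L\rceil$ nodes with probability at most $1/L$, independently over pins. The probability that this happens at more than $2P/L$ pins is at most $e^{-P/(3L)}=n^{-\omega(1)}$. Hence w.h.p., for all such pairs,
$$|T_u\cap T_v|=O(P\sqrt L)=o(K/k).\tag{7}$$

**Many clique nodes are flagged.** By Lemma 6, the sum $\sum_i|\hat{\mathcal K}\cap T_{u_i^*}|$ has mean at least $(\delta-o(1))K$. It never exceeds $(1+o(1))K$. So it is at least $\delta K/2$ with probability at least $\delta/2-o(1)$. Assume that this event and the disjointness properties above hold.

Flag $u$ if $|\hat{\mathcal K}\cap T_u|\ge\delta K/(4k)$. The unflagged clique nodes contribute at most $\delta K/4$ to the sum. Therefore at least $\delta k/5$ clique nodes are flagged.

Let $C=\lceil50/\delta^2\rceil$, and call a block *crowded* if it has at least $C$ flagged nodes. Apply Bonferroni's inequality and (7) to $C$ of them. The territories of a crowded block then contain at least $C\delta K/(5k)$ nodes of $\hat{\mathcal K}$. Since $|\hat{\mathcal K}|=K$, at most $\delta k/10$ blocks are crowded.

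**Finding a clique.** Let $W$ be the set of flagged nodes in the other blocks. It has at most $Ck$ elements, of which at least $\delta k/10$ are clique nodes. Since $L=o(k)$, a uniform subset of $W$ of size $\lceil L\rceil$ consists of clique nodes with probability at least
$$\big(\delta/(20C)\big)^{\lceil L\rceil}=n^{-O(1)}.$$
Testing polynomially many such subsets against $H$ finds a clique w.h.p. ∎

## Appendix C. Proof of Theorem 2

It suffices to compute estimates with $\mathbb E\sum_v|\hat q_v-q_v|=o(K)$.

**The case $K=O(\ln n)$.** We follow [AYZ95] and [ADHHS08]. Colour the nodes of the graph independently and uniformly with $K$ colours. Dynamic programming over colour sets counts the embeddings of $\Gamma$ that use all colours in time $2^{O(K)}n^{O(1)}$.

Each embedding uses all colours with probability $K!/K^K\ge e^{-K}$. The rescaled count is therefore unbiased, with relative variance at most $e^K=n^{O(1)}$. Averaging polynomially many colourings gives every count in (3) to relative error $n^{-2}$, with overall failure probability at most $n^{-2}$. This is enough.

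**The case $\lambda\le1$ and $K\le n^{1/5}$.** Explore $G_0$ starting from $\mathcal K$. The exploration is dominated by $K$ independent critical branching processes with $\mathrm{Bin}(n,1/n)$ offspring. Each has total size larger than $t$ with probability $O(t^{-1/2})$.

For $t=n^{9/20}$, the exploration thus finds more than $t$ nodes with probability $O(K/\sqrt t)=o(1)$. Otherwise, a further noise edge among these nodes appears with probability $O(t^2/n)=o(1)$. So w.h.p. the component of $G$ containing $\mathcal K$ is a tree.

Let $G^\circ$ be the union of the tree components of $G$. The posterior probability that $\mathcal K$ lies outside $G^\circ$ has mean $o(1)$. Replacing $G$ by $G^\circ$ in (3) therefore changes $(q_v)$ by $o(K)$ in expected $\ell_1$ norm. It remains to count embeddings in a forest.

Root $\Gamma$, and let $\Gamma_x$ be the subtree at $x$. For a directed edge $(u,v)$ of the forest, let $E(x,u,v)$ count the embeddings of $\Gamma_x$ that send $x$ to $v$ and avoid $u$. Different branches at $v$ are disjoint. Hence $E(x,u,v)$ is the rectangular permanent of the matrix $E(x',v,v')$, indexed by the children $x'$ of $x$ and the neighbours $v'\ne u$ of $v$. At the root we omit the constraint involving $u$ and sum over $v$.

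Padding with rows of ones turns a rectangular permanent into a square one, up to a known factorial. By [JSV04], the permanent of a nonnegative matrix can be approximated within a factor $e^{\pm\varepsilon}$, with failure probability $\zeta$, in time polynomial in the input size, $1/\varepsilon$ and $\ln(1/\zeta)$.

By multilinearity and induction, the computed value of $E(x,u,v)$ is within a factor $e^{\pm\varepsilon|\Gamma_x|}$ of the true one. Taking $\varepsilon=n^{-3}$ and $\zeta=e^{-n}$ gives all the required counts to relative error $O(n^{-2})$, which completes the proof. ∎
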